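# Multicast over Linear Finite-Field Networks with Asymmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relay networks in which outgoing links are orthogonal and each node hears a finite-field sum of its incoming signals through a discrete memoryless channel (DMC). Nam, Chung, and Lee proved that the cut-set bound is the multicast capacity when these DMCs are symmetric. We determine how much of the bound can be guaranteed without symmetry. Let $C>0$ be the capacity of a DMC, and let $C^\circ$ be its largest mutual information under an input uniform on a coset of an additive subgroup. Over all networks built from this DMC and noiseless nodes, with unrestricted in-degrees, the infimum of the ratio of multicast capacity to cut-set bound is exactly $C^\circ/C$. The converse applies to all codes, linear or not. Over the binary field, two inputs per noisy node already give this infimum. Over any field, a finite number does so for almost every DMC. If the DMC is also chosen adversarially, the infimum is $(e\ln 2)/p$ over a prime field $\mathbb F_p$ and is of order $1/(pm)$ over $\mathbb F_{p^m}$.

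## I. Introduction

The multicast capacity of a relay network is known mainly in cases where it equals the cut-set bound. Examples are wireline networks [1], linear deterministic networks [2], and erasure networks whose destinations know the erasure locations [3]. Nazer and Gastpar [4] added networks of finite-field multiple-access channels (MACs) with additive noise. Nam, Chung, and Lee [5] extended this to linear finite-field *symmetric* networks with interference, in which each node observes a linear combination of its inputs through a symmetric DMC. Their relays decode sums of messages, following the computation coding of [6].

Symmetry enters [5] only to ensure that linear codes achieve the capacity of each DMC. Linear codes and their translates can fall short on asymmetric channels [7], [8]. On a single link, however, nested coset codes repair this defect [9], and such codes have also been developed for computation over general MACs [10]. Moreover, the symmetry assumption can simply be dropped when there is one destination. It is therefore natural to ask whether the assumption is needed by the capacity theorem or only by its proof, and what its failure costs.

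To our knowledge, earlier converses do not address this question. Those in [7], [8], and [11] concern restricted families or ensembles of codes. Ray et al. [12] studied binary MACs whose noise depends on the pair of inputs, and showed that cooperation can increase the sum capacity. That effect is absent when the noise depends only on the sum. The gap to the cut-set bound in [13] comes from a relay and a destination observing the same Gaussian transmission, whereas our outgoing links are orthogonal.

In this paper, we show that the capacity theorem fails without symmetry, and we identify the best rate that can be guaranteed in its place. The capacity of each DMC has to be replaced by its *coset capacity*. Over a prime field this is the mutual information under a uniform input. Achievability is a small modification of [5]. The main contribution is the converse: there are networks in which no code is asymptotically better than unshaped coset codes. This holds even though a single source knows the whole message and can correlate the relays.

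We then find the worst noise over a given field, exactly for prime fields and up to a constant factor in general. Networks whose noisy nodes are binary always achieve $94.2\%$ of the cut-set bound, and the underlying constant $(e\ln2)/2$ is best possible. As a by-product, we obtain the capacity for computing a modulo-two sum of independent uniform messages over a binary adder followed by an arbitrary DMC. The result in [6] covers symmetric DMCs.

Section II gives the model and definitions. Section III treats a fixed DMC, and Section IV treats the worst DMC over a fixed field. Section V concludes, and the proofs of the lemmas are in the Appendix.

## II. Linear finite-field networks with interference

### A. System model and notations

We use the model of [5] without its symmetry assumption. A network $\mathcal G=(V,E)$ is a directed graph with a source $s$ and a set $D$ of destinations. Each node $v\ne s$ has a finite field and a DMC $W_v$, with that field as input alphabet and with a finite output alphabet. The node observes the output $Y_v$ of $W_v$ with input

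$$Z_v=\sum_{u:(u,v)\in E}X_{u,v}.$$

Every edge has its own input, so nonzero channel coefficients can be absorbed by the senders. The channels act independently. A node is *noiseless* if $Y_v=Z_v$, and *noisy* otherwise.

The source encodes a uniform message, and each relay sends functions of its past observations. The multicast capacity $R^*(\mathcal G)$ is the supremum of the rates at which all destinations can decode with vanishing error probability.

A cut is a set $S\subset V$ that contains $s$ and omits some destination. Let $\Gamma$ be the set of cuts, and let $\bar S^c$ be the set of nodes outside $S$ with an incoming edge from $S$. Logarithms are natural.

### B. Coset capacity

Let $W$ be a DMC on $\mathbb F_q$, where $q=p^m$ and $p$ is prime. We write $I(\mu)$ for its mutual information under the input law $\mu$, and $I(A)$ when the input is uniform on a set $A$. A *coset* is a set $z+H$, where $H$ is an additive subgroup of $\mathbb F_q$. The capacity and the coset capacity are

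$$C(W)=\max_\mu I(\mu),\qquad C^\circ(W)=\max_{A\text{ a coset}}I(A).$$

We omit $W$ when it is clear. If $q$ is prime, then $C^\circ=I(\mathbb F_q)$.

We also need a quantity that depends on the number $K$ of inputs. Let $X_i\sim\mu_i$, $1\le i\le K$, be independent, and let $Y$ be the output of $W$ with input $Z=\sum_iX_i$. Write $X_{-i}$ for all inputs but the $i$th, and $\mu+z$ for the translate of $\mu$ by $z$. Define

$$J_i=I(X_i;Y|X_{-i})=\mathbb E\,I\Big(\mu_i+\sum_{j\ne i}X_j\Big),\qquad U_K=\max_{\mu_1,\dots,\mu_K}\frac1K\sum_{i=1}^KJ_i. \tag{1}$$

Inputs uniform on cosets of one subgroup show that $U_K\ge C^\circ$. Also $U_K\le U_{K-1}$. To see this, take the input with the smallest $J_i$, fix it at the value most favorable to the others, and absorb that constant into another input.

Suppose $C>0$. We call $W$ *regular* if the following hold.

1. Exactly one coset $A_0=z_0+H_0$ attains $C^\circ$.
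2. Either $A_0=\mathbb F_q$, or all transition probabilities are positive.
3. For every nontrivial character $\chi$ of $H_0$, the vector $\sum_{h\in H_0}\chi(h)W(\cdot|z_0+h)$ is nonzero.

For a fixed output alphabet with at least two letters, Lebesgue-almost every $W$ is regular. Conditions 2 and 3 exclude only finitely many proper affine subspaces. For condition 1, take distinct cosets with $|A|\ge\max\{|A'|,2\}$. The difference $I(A)-I(A')$ is continuous in $W$ and real analytic on the positive channels. It is nonzero when the output indicates whether the input equals a fixed point of $A\setminus A'$. Hence it vanishes only on a null set.

## III. Networks with a given noise

We begin with bounds that hold for every network.

**Theorem 1.** *The cut-set bound of a linear finite-field network equals*

$$\bar R(\mathcal G)=\min_{S\in\Gamma}\sum_{v\in\bar S^c}C(W_v). \tag{2}$$

*It is the capacity if there is one destination. For any number of destinations,*

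$$R^*(\mathcal G)\ge\min_{S\in\Gamma}\sum_{v\in\bar S^c}C^\circ(W_v). \tag{3}$$

Let $\mathcal N_K(W)$ be the class of networks with $\bar R>0$ in which each node $v\neq s$ is of one of two kinds. Either it has the channel $W$ and at most $K$ inputs, or it is noiseless, with any field and any number of inputs. Define

$$\rho_K(W)=\inf_{\mathcal G\in\mathcal N_K(W)}\frac{R^*(\mathcal G)}{\bar R(\mathcal G)}.$$

Our main result says that $C^\circ$ cannot be improved in (3).

**Theorem 2.** *Let $W$ be a DMC on $\mathbb F_q$ with $C>0$.*

*a) The nonincreasing sequence $\rho_K(W)$ converges to $C^\circ/C$.*

*b) If $q=2$, then $\rho_K(W)=C^\circ/C$ for every $K\ge2$.*

*c) If $W$ is regular, then $\rho_K(W)=C^\circ/C$ for all $K\ge K_0(W)$, for some finite $K_0(W)$.*

*d) Suppose that $W$ has a unique capacity-achieving input law, and that this law is not uniform on a coset. Then some network in $\mathcal N_2(W)$ with six nodes and two destinations has $R^*<\bar R$.*

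*Remark 1.* By (3) and part a), the cut-set bound is the capacity of all networks built from $W$ and noiseless nodes if and only if some capacity-achieving input of $W$ is uniform on a coset. This is the exact condition that should replace symmetry in [5].

*Remark 2.* Part b) does not extend to odd primes. Let $W$ output the parity of $z\in\{0,\dots,p-1\}$. A node with at most $p-1$ inputs, each restricted to $\{0,1\}$, acts as a noiseless binary adder. Thus $\rho_K=1$ for $K<p$. A uniform input gives a biased output, however, so the limit in a) is less than one.

We prove the two theorems in the rest of this section.

### A. Upper bound

For any input law and any cut,

$$I(X_{S,V};Y_{S^c}|X_{S^c,V})\le\sum_{v\in\bar S^c}I(Z_v;Y_v)\le\sum_{v\in\bar S^c}C(W_v),$$

where $X_{S,V}$ denotes the inputs sent by nodes in $S$.

One input law gives equality for all cuts. Independently at each node, draw $Z_v$ from a capacity-achieving law, and draw the inputs uniformly among the tuples with sum $Z_v$. Every proper subset of these inputs is independent of $Z_v$, so each $v\in\bar S^c$ contributes $C(W_v)$. This proves (2).

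### B. Achievable multicast rate

For one destination, the max-flow min-cut theorem with node capacities gives a flow of value (2) in which at most $C(W_v)$ enters each node $v$. Each node divides its time among its incoming edges in proportion to their flows, and inactive senders transmit zero. Point-to-point codes and routing then achieve (2).

For multicast, we use the following result, which is proved by random relay mappings in [5, Secs. III-D and IV-B]. Suppose that, at each node $v$, the senders can encode words from a vector space of size $e^{n(R_v+o(1))}$ into $n$ channel uses so that $v$ recovers their sum. The error probability must vanish when the words are independent and uniform. Then every rate below $\min_S\sum_{v\in\bar S^c}R_v$ is achievable.

Let $A=z+H$ attain $C^\circ(W_v)$. Choose an $\mathbb F_p$-linear map $G:\mathbb F_p^k\to H^n$ and a vector $b\in A^n$, uniformly and independently. The codewords $Gw+b$ are pairwise independent and uniform on $A^n$. By the random coding theorem [14, Sec. 6.2], some such codes have vanishing average error probability at any rate $(k/n)\ln p$ below $I(A)$.

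Each sender $u$ transmits $Gw_u$, and one of them adds $b$. The input of $W_v$ is then the codeword of $\sum_uw_u$. This proves (3) and completes the proof of Theorem 1. Since noiseless nodes have $C^\circ=C$, it also gives

$$\rho_K(W)\ge C^\circ/C. \tag{4}$$

### C. A network that prevents shaping

The input law in Section III-A makes the senders to a node dependent. We construct a network that has too many groups of senders for the source to supply this dependence to most of them.

Dependence is measured by the conditional total correlation

$$\tau(M_1,\dots,M_K|Q)=\sum_iH(M_i|Q)-H(M_1,\dots,M_K|Q).$$

The next lemma rests on Dueck's wringing technique [15].

**Lemma 1.** *For every $\eta>0$ there is a constant $\kappa=\kappa(W,K,\eta)$ with the following property. Let $Q,M_1,\dots,M_K$ be finite random variables, and let $X_i^N\in\mathbb F_q^N$ be a function of $M_i$. Let $Y^N$ be the output of $N$ uses of $W$ with input $\sum_iX_i^N$, conditionally independent of everything else given this input. Then*

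$$\frac1K\sum_iI(X_i^N;Y^N|M_{-i},Q)\le N(U_K+\eta)+\kappa\,\tau(M_1,\dots,M_K|Q).$$

*Proof:* See Appendix A.

Fix $K\ge2$. The network $\mathcal G_r$ is a variant of a combination network [16] and has three layers after the source.

- There are $r$ relays $1,\dots,r$. Each is noiseless over $\mathbb F_q$ and hears only the source.
- For each $K$-set $T$ of relays, a node $v_T$ with channel $W$ hears the relays in $T$.
- For each $(K-1)$-set $B$ of relays, a destination $d_B$ hears all nodes $v_T$ with $T\supset B$. It is noiseless over $\mathbb F_{q^r}$.

Consider a cut that omits $d_B$. Each of the paths $s\to j\to v_{B\cup\{j\}}\to d_B$, $j\notin B$, contains a node of $\bar S^c$. Thus $\bar S^c$ contains either $d_B$, or $r-K+1$ distinct nodes of capacity at least $C$. Therefore

$$\bar R(\mathcal G_r)\ge(r-K+1)C. \tag{5}$$

We will show that

$$\limsup_{r\to\infty}\frac{R^*(\mathcal G_r)}r\le U_K. \tag{6}$$

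Take a code of length $N$, rate $R$, and error probability $P_e$. Let $M_j$ be the sequence received by relay $j$, so that $H(M_j)\le N\ln q$.

We first reveal a few relays in order to decorrelate the others, as in [17]. Let $h_k$ be the average of $H(M_j|M_F)$ over all $k$-sets $F$ and all $j\notin F$. This sequence is nonincreasing and lies in $[0,N\ln q]$. By the chain rule, the average of $\tau(M_T|M_F)$ over disjoint sets of sizes $|F|=k$ and $|T|=K$ is

$$\sum_{l=0}^{K-1}(h_k-h_{k+l})\le K(h_k-h_{k+K-1}).$$

Put $\ell=\lceil\sqrt r\rceil$, and take $r\ge\ell+K$. The right side, summed over $0\le k<\ell$, is at most $K^2N\ln q$. Hence some set $F$ with $|F|<\ell$ satisfies

$$\mathbb E_T\,\tau(M_T|M_F)\le\frac{K^2N\ln q}{\ell}, \tag{7}$$

where $T$ is uniform among the $K$-sets disjoint from $F$.

Now let $B$ be disjoint from $F$. The observation of $d_B$ is a function of the outputs $Y_T^N$ of the nodes $v_T$, $T\supset B$. Give $d_B$ these outputs together with $M_F$ and $M_B$. The outputs are conditionally independent given the channel inputs, so Fano's inequality gives

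$$(1-P_e)NR-\ln2\le(\ell+K)N\ln q+\sum_{j\notin B\cup F}I\big(X^N_{j,B\cup\{j\}};Y^N_{B\cup\{j\}}\,\big|\,M_B,M_F\big).$$

The terms with $j\in F$ vanish, because all inputs of those nodes have been revealed.

Average this inequality over $B$. Every pair $(T,j)$ with $j\in T$ and $T\cap F=\emptyset$ occurs exactly once, with $B=T\setminus\{j\}$. We may therefore apply Lemma 1 to each $T$, with $Q=M_F$. Using (7), and letting $N\to\infty$ and $P_e\to0$, we obtain

$$R^*(\mathcal G_r)\le(\ell+K)\ln q+r\Big(U_K+\eta+\frac{\kappa K^2\ln q}{\ell}\Big).$$

Since $\eta$ is arbitrary and $\kappa$ does not depend on $r$, (6) follows. Together with (4) and (5), this gives

$$\frac{C^\circ}{C}\le\rho_K(W)\le\frac{U_K}{C}. \tag{8}$$

### D. Matching the upper and lower bounds

It remains to show that independent senders cannot profit from biasing their inputs.

**Lemma 2.** *If $q=2$, then $U_K=C^\circ$ for every $K\ge2$.*

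**Lemma 3.** *For every $W$, $U_K\to C^\circ$ as $K\to\infty$.*

**Lemma 4.** *If $W$ is regular, then $U_K=C^\circ$ for all sufficiently large $K$.*

The proofs are in Appendices B, C, and D. With (8), these lemmas give parts b), a), and c) of Theorem 2, respectively.

They also determine a computation capacity. Suppose $K$ senders hold independent uniform words in $\mathbb F_p^k$. They encode separately, without feedback, into $n$ uses of the adder followed by $W$. The receiver wants the sum of the words, and the rate is $(k/n)\ln p$.

**Corollary 1.** *This computation capacity equals $C^\circ$ if $q=2$ and $K\ge2$, or if $W$ is regular and $K$ is sufficiently large. For every $W$, it tends to $C^\circ$ as $K\to\infty$.*

*Proof:* Section III-B gives achievability. For the converse, the sum determines the $i$th word once the other words are known. By Fano's inequality, the rate is at most the time average of $J_i$, up to a vanishing term. The inputs at each time are independent, so averaging over $i$ bounds the rate by $U_K$. ∎

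### E. Two destinations

For part d), we use a butterfly with a MAC at its center, as in [4]. The source feeds relays 1 and 2, and both relays feed a node $v$. These three nodes have channel $W$. Destination $d_1$ hears $v$ and relay 2, and destination $d_2$ hears $v$ and relay 1. Both are noiseless over $\mathbb F_{q^2}$. The cut $\{s\}$ and the argument for (5) give $\bar R=2C$.

Suppose that $R^*=2C$, and take codes with $N\to\infty$, rate tending to $2C$, and vanishing error probability. Let $\Theta$ be the message and let $M_i$ be the sequence received by relay $i$. Then $I(\Theta;M_i)\le NC$, while Fano's inequality gives $I(\Theta;M_1,M_2)\ge2NC-o(N)$. Since $M_1$ and $M_2$ are independent given $\Theta$,

$$I(M_1;M_2)=I(\Theta;M_1)+I(\Theta;M_2)-I(\Theta;M_1,M_2)=o(N).$$

Destination $d_1$ decodes from a function of $(M_2,Y_v^N)$. Hence

$$2NC-o(N)\le NC+I(X_{1,v}^N;Y_v^N|M_2),$$

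and the same holds with the indices exchanged. Lemma 1 now gives $U_2=C$.

Let $\mu_1,\mu_2$ attain $U_2$, and let $\mu^*$ be the unique optimal input law. By (1), $\mu_1+x=\mu^*$ for every $x$ in the support of $\mu_2$. Likewise, $\mu_2$ is a translate of $\mu^*$. Thus $\mu^*$ is invariant under the difference of any two points of its own support. It is therefore uniform on a coset, a contradiction. This completes the proof of Theorem 2. ∎

## IV. The worst noise over a given field

Let $\rho^*(q)$ be the infimum of $R^*/\bar R$ over all networks with $\bar R>0$ whose noisy nodes operate over $\mathbb F_q$. The DMCs may differ from node to node, and the in-degrees are unrestricted. Theorems 1 and 2 give

$$\rho^*(q)=\inf_{W:\,C(W)>0}\frac{C^\circ(W)}{C(W)}. \tag{9}$$

**Theorem 3.** *For every prime $p$ and every $m\ge1$,*

$$\rho^*(p)=\frac{e\ln2}{p}\qquad\text{and}\qquad\frac1{4pm}\le\rho^*(p^m)\le\frac{21}{pm}.$$

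*Remark 3.* Fields of nearly the same size can behave very differently. The guaranteed fraction is of order $1/\log q$ in characteristic two, but of order $1/q$ for prime fields.

### A. Prime fields

Here (9) is a classical point-to-point problem. Majani and Rumsey [18] proved that a uniform input achieves at least the fraction $(e\ln2)/2$ of the capacity of every binary-input DMC. See [19], [20] for larger alphabets. We derive what we need from the binary case, and claim no novelty for this inequality.

For a function $w\ge0$, let $\mathrm{Ent}_\mu(w)=\mathbb E_\mu[w\ln w]-\mathbb E_\mu[w]\ln\mathbb E_\mu[w]$. Then $I(\mu)=\sum_y\mathrm{Ent}_\mu(W(y|\cdot))$. The binary-output channel with $W(1|z)=\epsilon w(z)$ has

$$I(\mu)=\epsilon\,\mathrm{Ent}_\mu(w)+O(\epsilon^2), \tag{10}$$

uniformly in $\mu$. So the inequality of [18] also holds for $\mathrm{Ent}$ on two points.

Given a nonconstant $w$ on $\mathbb F_p$, let $\sigma$ be uniform on one minimizer and one maximizer of $w$, and let $\pi$ be uniform on $\mathbb F_p$. Moving the mass of $\mu$ to these two points while preserving $\mathbb E_\mu[w]$ cannot decrease $\mathrm{Ent}_\mu(w)$. Also, $\mathrm{Ent}_\mu(w)$ is nonnegative and concave in $\mu$, and $\pi\ge(2/p)\sigma$. Therefore

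$$\mathrm{Ent}_\mu(w)\le\frac2{e\ln2}\mathrm{Ent}_\sigma(w)\le\frac p{e\ln2}\mathrm{Ent}_\pi(w).$$

Summing over the outputs gives $C^\circ/C\ge(e\ln2)/p$.

For $w=(0,1,\frac12,\dots,\frac12)$, we have $\mathrm{Ent}_\pi(w)=(\ln2)/p$ and $\max_\mu\mathrm{Ent}_\mu(w)=1/e$. By (10), the constant is sharp.

### B. Lower bound for extension fields

Fix an input $z$. Let $P=W(\cdot|z)$, and let $P'$ be the average of the other $q-1$ rows of $W$. Put

$$P_\lambda=\lambda P+(1-\lambda)P',\qquad f(\lambda)=D(P\|P_\lambda).$$

If $A$ is a coset of size $p$ containing $z$, and $P_A$ is the average of its rows, then $D(P\|P_A)\le pI(A)\le pC^\circ$. The average of $P_A$ over all such cosets is $P_{1/p}$. By convexity, $f(1/p)\le pC^\circ$.

Next, $f(1)=0$, and differentiation gives

$$-f'(\lambda)=\frac{1-\lambda}{\lambda}\,g(\lambda),\qquad g(\lambda)=\sum_y\frac{(P(y)-P'(y))^2}{P(y)+(\lambda^{-1}-1)P'(y)},$$

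where the sum is over the union of the supports. The function $g$ is nondecreasing. Let

$$\psi(\lambda)=\int_\lambda^1\frac{1-u}{u}\,du=\ln\frac1\lambda-1+\lambda.$$

Then $f(\lambda)/\psi(\lambda)$ is a weighted average of $g$ over $[\lambda,1]$, so it is also nondecreasing. Since $\psi(1/q)\le m\ln p$ and $\psi(1/p)\ge\frac14\ln p$, we obtain $f(1/q)\le4pm\,C^\circ$.

Finally, $P_{1/q}$ is the output law under the uniform input and does not depend on $z$. Thus

$$C\le\max_zD\big(W(\cdot|z)\,\|\,P_{1/q}\big)\le4pm\,C^\circ.$$

### C. Upper bound for extension fields

The case $m=1$ follows from Section IV-A. For $m\ge2$, let $k=\lfloor m/2\rfloor$, and embed $\mathbb F_{p^k}^2$ as an additive subgroup of $\mathbb F_q$. We use the standard Sidon set

$$\mathcal S=\{(x,x^a):x\in\mathbb F_{p^k}\},$$

with $a=2$ for odd $p$ and $a=3$ for $p=2$. Let $W$ output $z$ if $z\in\mathcal S$, and an erasure symbol otherwise. Then $C=\ln(p^k+1)\ge\frac m3\ln p$.

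Suppose a coset $A$ of size $n$ contains $t$ points of $\mathcal S$. The output entropy satisfies

$$I(A)\le\frac tn(1+\ln n).$$

If $n=p$, then $t\le2$. This is immediate for $p=2$, and for odd $p$ it holds because a line meets a parabola in at most two points.

If $n\ge p^2$, we count differences. For $u\ne0$, the polynomial $(x+u)^a-x^a$ has degree one or two. So each nonzero element is a difference of two points of $\mathcal S$ in at most two ways. Hence $t(t-1)\le2(n-1)$, which gives $t\le2\sqrt n$.

The function $(1+\ln n)/\sqrt n$ decreases for $n\ge4$. In both cases, therefore,

$$I(A)\le\frac{2(1+2\ln p)}p\le\frac{7\ln p}p.$$

Singletons have $I(A)=0$, so $C^\circ/C\le21/(pm)$. This completes the proof of Theorem 3. ∎

## V. Conclusion

We examined the role of symmetry in linear finite-field networks with interference. It is irrelevant for one destination. For multicast with unrestricted in-degrees, a DMC can be relied on for its coset capacity and no more, whatever code is used. Thus a quantity usually regarded as a limitation of linear codes is also a limitation of networks.

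Our results concern the worst network in a class, and they do not give the capacity of each individual network. In particular, the exact capacity of the butterfly in Section III-E remains open. So does the value of $\rho_K(W)$ for small $K$ over nonbinary fields.

## Appendix

### A. Proof of Lemma 1

For a joint law $P$ on $\mathbb F_q^K$, let $u(P)=\frac1K\sum_iI(X_i;Y|X_{-i})$, and let $\tau(P)$ be its total correlation. Both functions are continuous, and $\tau(P)=0$ implies $u(P)\le U_K$. By compactness, there is an $L>0$ such that

$$u(P)\le U_K+\eta/2+L\tau(P)\quad\text{for all }P. \tag{11}$$

Put $\gamma=\eta/(2L)$. Write $\mathbf X_t=(X_{1,t},\dots,X_{K,t})$ and $\mathbf X=(X_1^N,\dots,X_K^N)$. For any $Q'$,

$$\tau(\mathbf X|Q')\ge\tau(\mathbf X_t|Q')+\tau(\mathbf X|Q',\mathbf X_t). \tag{12}$$

This follows from $H(X_i^N|Q')\ge H(X_{i,t}|Q')+H(X_i^N|Q',\mathbf X_t)$ and the chain rule for $H(\mathbf X|Q')$.

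Start with an empty set $\Sigma$ of times. As long as some $t$ has $\tau(\mathbf X_t|Q,\mathbf X_\Sigma)>\gamma$, add it to $\Sigma$. By (12) and data processing, this stops with

$$|\Sigma|\le\tau(\mathbf X|Q)/\gamma\le\tau(M_1,\dots,M_K|Q)/\gamma.$$

Since the channel is memoryless and $M_{-i}$ determines $X_{-i}^N$,

$$I(X_i^N;Y^N|M_{-i},Q)\le H(\mathbf X_\Sigma)+\sum_{t=1}^NI(X_{i,t};Y_t|X_{-i,t},Q,\mathbf X_\Sigma).$$

Average over $i$, and apply (11) to the conditional law of $\mathbf X_t$ given each value of $(Q,\mathbf X_\Sigma)$. The result is at most $K|\Sigma|\ln q+N(U_K+\eta)$. The lemma follows with $\kappa=(K\ln q)/\gamma$. ∎

### B. Proof of Lemma 2

Since $C^\circ\le U_K\le U_2$, it suffices to bound $U_2$. Identify $\mathbb F_2$ with $\{\pm1\}$, so that $Z=X_1X_2$. Write

$$W(y|z)=P_0(y)\big(1+z\,t(y)\big),$$

where $P_0$ is the output law under the uniform input. Then $|t|\le1$ and $\mathbb E\,t=0$. All expectations in this proof are under $P_0$. Let

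$$\phi(x)=(1+x)\ln(1+x)-x=\sum_{k\ge2}\frac{(-x)^k}{k(k-1)},\qquad|x|\le1,$$

and let $\phi_e$ and $\phi_o$ be its even and odd parts. An input with mean $a$ has mutual information

$$\mathbb E\big[\phi_e(t)+a\phi_o(t)-\phi(at)\big].$$

In particular, $C^\circ=\mathbb E\,\phi_e(t)$.

Let $X_1$ and $X_2$ have means $a$ and $b$. Given $X_2$, the mean of $Z$ is $\pm a$, with probabilities $(1\pm b)/2$. Therefore

$$J_1=C^\circ-\mathbb E\,\phi_e(at)+b\,\mathbb E\big[a\phi_o(t)-\phi_o(at)\big].$$

The series gives $\phi_e(at)\ge a^2t^2/2$ and

$$|a\phi_o(t)-\phi_o(at)|\le|a|\,t^2\sum_{k\ge3\text{ odd}}\frac1{k(k-1)}=(1-\ln2)\,|a|\,t^2.$$

Adding the corresponding bound for $J_2$, we obtain

$$J_1+J_2\le2C^\circ-\Big(\frac{a^2+b^2}2-2(1-\ln2)|ab|\Big)\mathbb E\,t^2\le2C^\circ,$$

because $2(1-\ln2)<1$. ∎

### C. Proof of Lemma 3

We use the classical Fourier method for sums in a finite group [21]. All $o(1)$ terms refer to $K\to\infty$ and are uniform in the laws $\mu_i$.

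For an additive character $\chi$ of $\mathbb F_q$, put

$$\hat\mu_i(\chi)=\mathbb E\chi(X_i),\qquad\delta(\chi)=\sum_i\big(1-|\hat\mu_i(\chi)|^2\big).$$

Let $H$ be the common kernel of all characters with $\delta(\chi)\le\sqrt K$. It is already the common kernel of some $l\le m$ of them, say $\chi_1,\dots,\chi_l$. Let $a_i+H$ be a most likely coset for $X_i$. Put $\epsilon_i=\Pr\{X_i\notin a_i+H\}$, and let $\mu_i'$ be $\mu_i$ conditioned on this coset.

If $\tilde X_i$ is an independent copy of $X_i$, then $\epsilon_i\le\Pr\{X_i-\tilde X_i\notin H\}$. Characters take values in the $p$th roots of unity, so

$$1-|\hat\mu_i(\chi)|^2=\mathbb E\big[1-\mathrm{Re}\,\chi(X_i-\tilde X_i)\big]\ge\frac8{p^2}\Pr\{\chi(X_i-\tilde X_i)\ne1\}.$$

A union bound gives

$$\Lambda:=\sum_i\epsilon_i\le\frac{p^2}8\sum_{j=1}^l\delta(\chi_j)=O(\sqrt K). \tag{13}$$

If $\chi$ is nontrivial on $H$, then $\delta(\chi)>\sqrt K$. Since $x\le e^{-(1-x^2)/2}$ on $[0,1]$, the product of all but at most two of the numbers $|\hat\mu_j(\chi)|$ is at most $e^{1-\sqrt K/2}$. Fourier inversion gives the following property.

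**(P)** The law of a sum of all but at most two of the $X_j$ is within $o(1)$, in total variation, of its average over translations by $H$.

By concavity of $I$, for every $b$,

$$\frac1{|H|}\sum_{z\in b+H}I(\mu_i'+z)\le I(a_i+b+H). \tag{14}$$

By (13), $\epsilon_i\le K^{-1/4}$ for all but $o(K)$ indices. For these indices, uniform continuity lets us replace $\mu_i$ by $\mu_i'$ in (1) at a cost of $o(1)$. We then apply (P) and (14). The coset $a_i+\sum_{j\ne i}X_j+H$ contains $Z$ with probability $1-\epsilon_i$. The remaining indices have $J_i\le\ln q$. Hence

$$\frac1K\sum_iJ_i\le\sum_{A\in\mathbb F_q/H}\Pr\{Z\in A\}\,I(A)+o(1)\le C^\circ+o(1). \tag{15}$$

Since $U_K\ge C^\circ$, the lemma follows. ∎

### D. Proof of Lemma 4

Suppose that, for infinitely many $K$, some laws satisfy $\frac1K\sum_iJ_i>C^\circ$. We work along this sequence and keep the notation of Appendix C. The positive constants $c_1,\dots,c_4$ depend only on $W$.

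By condition 1 of regularity, there is a $\gamma>0$ such that every coset $A\neq A_0$ has $I(A)\le C^\circ-\gamma$. By (15), eventually $H=H_0$, and $\Pr\{Z\in A_0\}\to1$. For every character trivial on $H$, it follows that

$$e^{-\delta(\chi)/2}\ge|\mathbb E\chi(Z)|\to1.$$

Thus (13) improves to $\Lambda\to0$. In particular, $\sum_ia_i+H=A_0$ for large $K$.

Let $X_i'\sim\mu_i'$ be independent, and define $J_i'$ from them by (1). The vectors $(X_i)$ and $(X_i')$ are within $\Lambda$ in total variation. By (P), a sum of all but at most two of the $X_j'$ is therefore within $o(1)$ of uniform on a coset of $H$.

*Step 1: bias inside the cosets does not help.* In this step, translate each $X_i'$ by $-a_i$ so that it lies in $H$. The channel then has rows $V_h=W(\cdot|\sum_ia_i+h)$, $h\in H$. Let $P_0$ be the average of these rows, and put $d(h)=D(V_h\|P_0)$. The average of $d$ over $H$ is $C^\circ$.

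Let $\nu_i$ be the law of $\sum_{j\ne i}X_j'$, and let $\mu V$ denote the output law for an input law $\mu$. Then

$$J_i'=\mathbb E\,d\Big(\sum_jX_j'\Big)-\sum_{z\in H}\nu_i(z)\,D\big((\mu_i'+z)V\,\|\,P_0\big). \tag{16}$$

For each nontrivial character $\chi$ of $H$, put $\theta_\chi=\prod_j|\hat\mu_j'(\chi)|$. These numbers tend to zero. By Fourier inversion, the first term of (16) is at most $C^\circ+c_1\sum_\chi\theta_\chi$.

For large $K$ we have $\nu_i(z)\ge1/(2|H|)$. By Pinsker's inequality and Parseval's identity, the subtracted term in (16) is at least

$$\frac1{4|H|}\sum_{z\in H}\big\|(\mu_i'+z)V-P_0\big\|_2^2=\frac14\sum_{\chi\ne1}|\hat\mu_i'(\chi)|^2\,\Big\|\frac1{|H|}\sum_{h\in H}\chi(h)V_h\Big\|_2^2.$$

By condition 3, this is at least $c_2\sum_{\chi\ne1}|\hat\mu_i'(\chi)|^2$. For $K\ge4$, the inequality of arithmetic and geometric means gives

$$\frac1K\sum_i|\hat\mu_i'(\chi)|^2\ge\theta_\chi^{2/K}\ge\theta_\chi^{1/2}.$$

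Hence, for large $K$,

$$\frac1K\sum_iJ_i'\le C^\circ+\sum_{\chi\ne1}\big(c_1\theta_\chi-c_2\theta_\chi^{1/2}\big)\le C^\circ. \tag{17}$$

If $A_0=\mathbb F_q$, then $J_i=J_i'$, and we already have a contradiction.

*Step 2: leaving the cosets does not help.* By condition 2, we may now assume that all entries of $W$ are positive. Then $I$ is Lipschitz, so

$$J_i\le\mathbb E\,I\Big(\mu_i'+\sum_{j\ne i}X_j\Big)+c_3\epsilon_i. \tag{18}$$

Call an index $j$ *exceptional* if $X_j\notin a_j+H$. We condition the expectation in (18) on the exceptional indices other than $i$.

- If there is none, the conditional expectation is $J_i'$.
- If there is exactly one, $\mu_i'+\sum_{j\ne i}X_j$ is supported on a coset other than $A_0$. The sum of the other $K-2$ inputs is nearly uniform on a coset of $H$. By (14), the conditional expectation is at most $C^\circ-\gamma+o(1)$.
- Given that there is at least one, the probability of a second is at most $\Lambda=o(1)$. This follows by conditioning on the first exceptional index.

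Let $\lambda$ be the probability that at least one of all $K$ indices is exceptional. It differs by at most $\epsilon_i$ from the corresponding probability for the indices other than $i$. Thus, for large $K$,

$$J_i\le(1-\lambda)J_i'+\lambda\Big(C^\circ-\frac\gamma2\Big)+c_4\epsilon_i.$$

Also $\lambda\ge\Lambda-\Lambda^2/2\ge\Lambda/2$. Averaging over $i$ and using (17), we obtain

$$\frac1K\sum_iJ_i\le C^\circ-\Lambda\Big(\frac\gamma4-\frac{c_4}K\Big)\le C^\circ$$

for large $K$. This is the required contradiction. ∎
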